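\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\argmax}{arg\,max}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title[Dimension and maximum principles for zero-sum games]{Dimension and maximum principles for the mean payoffs of finite-state zero-sum games}
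\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
As the rewards vary, the mean payoff vectors of a finite Markov chain fill a space whose dimension is the number of final classes, and one state per class is enough to parametrize them. We ask what remains of this for zero-sum games with $n$ states and arbitrary action spaces. In particular, can the set of realizable mean payoffs have a Hausdorff dimension larger than its topological dimension? We show that it cannot. If the fixed point set of a Shapley operator of $\R^n$ is nonempty and has topological dimension $k$, then it is the union of at most $\binom nk2^{n-k}$ closed sets, each of which is mapped isometrically, by restriction to $k$ states, onto the fixed point set of a Shapley operator of $\R^k$. For $2\le k\le n$, this bound is optimal up to a factor $n^3$, already for deterministic games. We characterize $k$ in terms of Galois connections. We also obtain a finite isometric covering, with a weaker bound, for the fixed point sets of all sup-norm nonexpansive self-maps of $\R^n$.
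\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related work}

For a Markov chain with state space $S=\{1,\dots,n\}$, the number of final classes measures the failure of ergodicity. This number has several classical descriptions, see for instance~\cite{KS76}.

\begin{theorem}\label{th-markov}
Let $P\in\R^{n\times n}$ be a stochastic matrix with $k$ final classes, and let $\W$ be the set of vectors $\lim_{m}m^{-1}(g+Pg+\dots+P^{m-1}g)$, where $g$ ranges over $\R^n$.
\begin{enumerate}
\item The set $\W$ is the space of fixed points of $P$, and it has dimension $k$.
\item The integer $k$ is the largest number of pairwise disjoint nonempty sets of states that the chain cannot leave.
\item If $K\subset S$ consists of one state from each final class, then
\begin{equation}\label{e-maxp}
\max_{i\in S}\,(y_i-x_i)=\max_{i\in K}\,(y_i-x_i)
\end{equation}
for all $x,y\in\W$.
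\end{enumerate}
\end{theorem}

We call $K$ a \emph{boundary} for a set $Z\subset\R^n$ when the maximum principle~\eqref{e-maxp} holds for all $x,y\in Z$. The restriction map $\pi_K:x\mapsto x_K=(x_i)_{i\in K}$ is then, on $Z$, a sup-norm isometry and an order embedding.

Consider now a zero-sum game on $S$. In state $i$, player \MIN\ picks $a\in A_i$ and player \MAX\ replies with $b\in B_i$. Then \MIN\ pays $r_i^{ab}$, and the next state is drawn from the stochastic row vector $P_i^{ab}$. The action spaces are arbitrary nonempty sets, and $r$ is bounded. The Shapley operator $T=T(r,P)$ of the game is given by
\begin{equation}\label{e-shapley}
[T(x)]_i=\inf_{a\in A_i}\sup_{b\in B_i}\,(r_i^{ab}+P_i^{ab}x),
\end{equation}
and the mean payoff vector is $\lim_m T^m(0)/m$, when this limit exists.

Akian, Gaubert and Hochart~\cite[Section~3]{AGH15} showed that the vectors that are \emph{realizable} as mean payoffs, when $P$ is fixed and $r$ varies, are exactly the fixed points of the payment-free operator $F=T(0,P)$. We again write $\W$ for this set. They call the game \emph{ergodic} when $\W$ contains only constant vectors, and they characterize this property by a Galois connection between subsets of states. This is the two-player version of the case $k=1$ of Theorem~\ref{th-markov}.

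For a nonergodic game, it is not clear that there is any integer to play the role of $k$. The set $\W$ need not be convex, and with infinite action spaces it can be pinched along a Cantor set of directions (Section~\ref{sec-wild}). A single boundary does not give the right count either: $\W$ can have dimension $2$ and no boundary other than $S$ (Section~\ref{sec-lower}). This leads to the following question, which does not seem to have been considered.

\begin{problem}
Can the set of realizable mean payoffs of a game be a fractal, in the sense that its Hausdorff dimension exceeds its topological dimension? If not, can it be split into finitely many parts, each having a boundary with as many states as the dimension?
\end{problem}

The same question makes sense for the set of solutions $u$ of the ergodic equation $T(u)=\lambda\unit+u$, and we treat both sets together.

The one-player case is well understood. Extending work of Schweitzer and Federgruen~\cite{SF78}, Akian and Gaubert~\cite{AG03} described the fixed points of a convex Shapley operator by means of its critical classes. One state per class gives a boundary, and the number of classes equals the dimension when the action spaces are finite. The search for a two-player counterpart of this theorem is one of the motivations stated in~\cite{AGH15}.

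For two players, uniqueness of the fixed point up to a constant is characterized in~\cite{AGH20}, and boundedness of the fixed point set modulo constants in~\cite{Lin23}. The closest work is that of Akian, Gaubert and Vannucci~\cite{AGV23}. They prove that the nonempty fixed point sets of Shapley operators are the closed sets that are invariant under the addition of constants and are lattices in the induced order, or equivalently the hyperconvex sets with this invariance. For deterministic games with finite action spaces, they also give a decomposition into polyhedra indexed by pairs of policies. The size of such a decomposition depends on the number of actions.

Hyperconvex subsets of $\R^n$ were described by Lipschitz inequalities by Descombes and Pav\'on~\cite{DP17}. Measuring a hyperconvex space by the cubes it contains goes back to the combinatorial dimension of Dress~\cite{Dre84}, see also~\cite{DL15}; tropical rank~\cite{DSS05} plays a similar role for tropical polytopes. Our lower bounds on the dimension follow this idea. To our knowledge, these works give neither a matching upper bound on the Hausdorff dimension of a general fixed point set, nor a covering whose size depends only on the number of states.

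\subsection{Description of the main results}

Let $T$ be any Shapley operator of $\R^n$ whose fixed point set $X$ is nonempty. In Section~\ref{sec-galois}, we define its \emph{number of classes} $k$ as the largest number of disjoint nonempty sets of states that are invariant for both players at some fixed point. We show that $k$ can also be read from the chains of conjugate pairs of local Galois connections.

The main result is Theorem~\ref{th-cover}. It states that $X$ is the union of at most
\[
\binom nk2^{n-k}\le 3^n
\]
closed sets, each of which has a boundary of $k$ states and is a copy of the fixed point set of a game on these $k$ states. Thus, whatever the action spaces, a realizable mean payoff is determined by $k$ of its entries and a label of $O(n)$ bits. It follows that the topological and Hausdorff dimensions of $X$ are both equal to $k$, and that the $k$-dimensional measure of $X$ in a unit cube is bounded in terms of $n$ only. We also show that a dense open subset of $X$ is locally isometric to sup-norm spaces.

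For finite action spaces, Section~\ref{sec-support} bounds $k$ from both sides in terms of the support of the transition probability. In contrast with ergodicity, $k$ itself is not determined by this support. Section~\ref{sec-sup} extends the finite covering, with a weaker bound, to all sup-norm nonexpansive maps. In Section~\ref{sec-examples}, we show that the bound $\binom nk2^{n-k}$ is optimal up to a factor $n^3$ for $2\le k\le n$. The results on games are collected in Theorem~\ref{th-summary}.

\section{Shapley operators and their fixed points}

\subsection{Basic definitions and results}

Throughout, $\|\cdot\|$ is the sup-norm, $\unit$ is the all-ones vector, and $\unit_I$ is the indicator vector of $I\subset S$. The symbols $\vee$ and $\wedge$ denote the entrywise maximum and minimum.

A \emph{Shapley operator} is a map $T:\R^m\to\R^n$ that preserves the order and satisfies $T(x+c\unit)=T(x)+c\unit$ for $c\in\R$. These properties give
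\begin{equation}\label{e-top}
\max_i\,[T(y)-T(x)]_i\le\max_i\,(y_i-x_i),
\end{equation}
so that $T$ is nonexpansive. The operator is \emph{payment-free} if, in addition, $T(\rho x)=\rho T(x)$ for $\rho>0$. The maps~\eqref{e-shapley} are Shapley operators, and they are payment-free when $r=0$. Conversely, every Shapley operator of $\R^n$ comes from a game, with possibly unbounded payments, and every payment-free one comes from a game without payments, see~\cite{AGH18}. These representations only serve to interpret our statements.

Until the end of Section~\ref{sec-cover}, we fix a Shapley operator $T:\R^n\to\R^n$ and assume that
\[
X:=\Fix(T)=\{x\in\R^n\mid T(x)=x\}
\]
is nonempty. Taking $T=T(0,P)$ gives $X=\W$. Taking $T=T(r,P)-\lambda\unit$ gives the solution set of the ergodic equation, when this equation is solvable. Topological notions for subsets of $X$ refer to the induced topology.

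A vector $v$ is \emph{subharmonic} if $v\le T(v)$, and \emph{superharmonic} if $T(v)\le v$. We shall use the following standard facts.

\begin{lemma}\label{lem-basic}
\leavevmode
\begin{enumerate}
\item Subharmonicity is preserved by adding a constant, and by taking the supremum of a nonempty family that is bounded above. The dual statement holds for superharmonicity.
\item If $v$ is subharmonic, then $T^\omega(v):=\lim_mT^m(v)$ exists, belongs to $X$, and satisfies $v\le T^\omega(v)\le w$ for every superharmonic $w\ge v$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v=\sup_s v^s$ with each $v^s$ subharmonic, then $v^s\le T(v^s)\le T(v)$ for all $s$, so $v\le T(v)$. The rest of (1) is immediate or dual. In (2), the orbit of $v$ is nondecreasing, and it is bounded because $T$ is nonexpansive and has a fixed point. Its limit is a fixed point by continuity. Finally, $T^m(v)\le T^m(w)\le w$.
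\end{proof}

\subsection{Boundaries and reduced operators}

A subset of $X$ with boundary $K$ can always be enlarged to a copy of the fixed point set of a game with state space $K$.

\begin{lemma}\label{lem-reduce}
Let $K$ be a boundary for a nonempty set $Z\subset X$. There exist a closed set $Y$ with $Z\subset Y\subset X$ and a Shapley operator $T':\R^K\to\R^K$ such that $K$ is a boundary for $Y$ and $\pi_K(Y)=\Fix(T')$. If $T$ is payment-free and $\rho Z=Z$ for all $\rho>0$, then $T'$ can be taken payment-free.
\end{lemma}

\begin{proof}
For $t\in\R^K$, set
\[
E(t):=\sup_{z\in Z}\Big(z+\min_{i\in K}(t_i-z_i)\,\unit\Big).
\]
If $y,z\in Z$, then $\min_{i\in K}(y_i-z_i)=\min_{i\in S}(y_i-z_i)$. Hence every term in the supremum defining $E(y_K)$ is at most $y$, with equality for $z=y$. So $E(y_K)=y$ for $y\in Z$. Since $E$ preserves the order and commutes with the addition of constants, it is finite everywhere.

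By Lemma~\ref{lem-basic}, $E(t)$ is subharmonic. Therefore $L:=T^\omega\circ E$ is a Shapley operator with values in $X$, and $L(z_K)=z$ for $z\in Z$. Put
\[
Y:=\{y\in\R^n\mid L(y_K)=y\},\qquad T':=\pi_K\circ L .
\]
The set $Y$ is closed and lies between $Z$ and $X$. Inequality~\eqref{e-top} for $L$ shows that $K$ is a boundary for $Y$. If $y\in Y$, then $T'(y_K)=y_K$. Conversely, if $T'(t)=t$, then $y:=L(t)$ satisfies $y_K=t$, and so $y\in Y$. Under the last assumptions of the lemma, $E$ and $T^\omega$ are positively homogeneous, and so is $T'$.
\end{proof}

\section{The number of classes in terms of local Galois connections}\label{sec-galois}

\subsection{Invariant sets at a fixed point}

For $x\in X$, let
\begin{align*}
\F_x^-&:=\{I\subset S\mid x-\eps\unit_I\text{ is superharmonic for some }\eps>0\},\\
\F_x^+&:=\{J\subset S\mid x+\eps\unit_J\text{ is subharmonic for some }\eps>0\}.
\end{align*}
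For a payment-free operator and $x=0$, these are the families $\F^\pm$ of~\cite[Section~4]{AGH15}. In general, their nonempty members are the dominions of the local game introduced in~\cite[Section~3]{AGH20}.

If one of the defining conditions holds for $\eps$, then it holds for every $\eps'\in[0,\eps]$. Indeed, $x+\eps'\unit_J=x\vee(x+\eps\unit_J-(\eps-\eps')\unit)$, and dually for $I$. By Lemma~\ref{lem-basic}, both families are stable under union. They contain $\emptyset$ and $S$, and they do not change when a constant is added to $x$.

\begin{remark}
Suppose that $T$ is given by~\eqref{e-shapley} with finite action spaces. For small $h$, we have $[T(x+h)]_i-x_i=\min_a\max_bP_i^{ab}h$, where $a$ ranges over the actions that are optimal in $[T(x)]_i$ and $b$ over the optimal replies to $a$. Thus $I\in\F_x^-$ means that \MIN\ can keep the state in $I$ when both players are restricted to these actions, and $J\in\F_x^+$ means that \MAX\ can keep it in $J$.
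\end{remark}

\begin{definition}\label{def-classes}
The \emph{number of classes} $k(T)$ is the largest integer $k$ such that, for some $x\in X$, the family $\F_x^-\cap\F_x^+$ contains $k$ pairwise disjoint nonempty sets.
\end{definition}

For $T(x)=Px$, both families consist of the sets that the chain cannot leave, so $k(T)$ is the number of final classes.

The next lemma transports invariant sets from one fixed point to another, however far apart these points are.

\begin{lemma}\label{lem-transport}
Let $x,y\in X$ and $B:=\argmax(y-x)$. Then $B\in\F_x^+$, and $B\cap I\in\F_y^-$ for every $I\in\F_x^-$. In particular, $B\in\F_y^-$.
\end{lemma}

\begin{proof}
After adding a constant to $y$, we may assume that $y_i=x_i$ for $i\in B$. Let $\eps>0$ be so small that $x-\eps\unit_I$ is superharmonic and $y_i\le x_i-\eps$ for $i\notin B$. Then
\[
x+\eps\unit_B=x\vee(y+\eps\unit),\qquad y-\eps\unit_{B\cap I}=y\wedge(x-\eps\unit_I).
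\]
By Lemma~\ref{lem-basic}, the first vector is subharmonic and the second is superharmonic. The last assertion is the case $I=S$.
\end{proof}

Invariant sets also allow one to prescribe entries of nearby fixed points.

\begin{lemma}\label{lem-interp}
Let $x\in X$, $I_1,\dots,I_\ell\in\F_x^-$ and $J_1,\dots,J_\ell\in\F_x^+$. Call $t\in\R^\ell$ admissible if $t_s\le t_{s'}$ whenever $J_s\cap I_{s'}\ne\emptyset$. There exist $\eps>0$ and a nonexpansive map $\gamma:[-\eps,\eps]^\ell\to X$ with $\gamma(0)=x$ such that, for every admissible $t$ in this cube,
\[
[\gamma(t)]_i=x_i+t_s\qquad\text{for all $s$ and all }i\in I_s\cap J_s .
\]
\end{lemma}

\begin{proof}
Let $\underline t$ and $\overline t$ be the smallest and largest entries of $t$, and set
\[
v(t):=x+\bigvee_s\big(\underline t\,\unit+(t_s-\underline t)\unit_{J_s}\big),\qquad
w(t):=x+\bigwedge_s\big(\overline t\,\unit-(\overline t-t_s)\unit_{I_s}\big).
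\]
For $\|t\|\le\eps$ with $\eps$ small, $v(t)$ is subharmonic and $w(t)$ is superharmonic. Entrywise,
\[
[v(t)]_i-x_i=\max\big(\{\underline t\}\cup\{t_s\mid i\in J_s\}\big),\quad
[w(t)]_i-x_i=\min\big(\{\overline t\}\cup\{t_s\mid i\in I_s\}\big).
\]
Hence $v$ is nonexpansive, and so is $\gamma:=T^\omega\circ v$. Clearly $\gamma(0)=x$. If $t$ is admissible, these formulas give $v(t)\le w(t)$, so that $v(t)\le\gamma(t)\le w(t)$. For $i\in I_s\cap J_s$, they also give $[w(t)]_i\le x_i+t_s\le[v(t)]_i$, and the claim follows.
\end{proof}

\begin{corollary}\label{cor-cube}
Let $D_1,\dots,D_d$ be pairwise disjoint nonempty members of $\F_x^-\cap\F_x^+$. There exist $\eps>0$ and an isometric embedding $\gamma:[-\eps,\eps]^d\to X$ such that $\gamma(0)=x$ and $[\gamma(t)]_i=x_i+t_s$ for all $s$ and $i\in D_s$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem-interp} with $I_s=J_s=D_s$. Every $t$ is admissible, and the prescribed entries give $\|\gamma(t)-\gamma(t')\|\ge\|t-t'\|$.
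\end{proof}

\subsection{Chains of conjugate pairs}

We now localize the Galois connection of~\cite{AGH15}. For $I\in\F_x^-$, let $\Phi_x(I)$ be the largest member of $\F_x^+$ disjoint from $I$. For $J\in\F_x^+$, let $\Phi_x^\star(J)$ be the largest member of $\F_x^-$ disjoint from $J$. These maps are antitone, and $\Phi_x\circ\Phi_x^\star\circ\Phi_x=\Phi_x$. A \emph{conjugate pair} at $x$ is a pair $(I,J)$ of nonempty sets with $J=\Phi_x(I)$ and $I=\Phi_x^\star(J)$. A \emph{chain} is a possibly empty sequence of conjugate pairs $(I_s,J_s)$ in which the sets $J_s$ increase strictly.

\begin{lemma}\label{lem-chain}
Let $x\in X$ and $\ell\ge1$.
\begin{enumerate}
\item If $\F_x^-\cap\F_x^+$ contains $\ell$ pairwise disjoint nonempty sets, then there is a chain of $\ell-1$ conjugate pairs at $x$.
\item If there is a chain of $\ell-1$ conjugate pairs at $x$, then $\pi_K(X)$ has nonempty interior in $\R^K$ for some $K$ with $|K|=\ell$.
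\end{enumerate}
\end{lemma}

\begin{proof}
(1) Call these sets $D_1,\dots,D_\ell$. For $1\le s<\ell$, put $J_s:=\Phi_x(D_{s+1}\cup\dots\cup D_\ell)$ and $I_s:=\Phi_x^\star(J_s)$. Then $J_s=\Phi_x(I_s)$, $J_s\supset D_s$ and $I_s\supset D_\ell$, so $(I_s,J_s)$ is a conjugate pair. The sets $J_s$ increase, and they do so strictly because $J_s\cap D_{s+1}=\emptyset$.

(2) Complete the chain by $(I_0,J_0):=(S,\emptyset)$ and $J_\ell:=S$. For $1\le s\le\ell$, the set $J_s$ is not contained in $J_{s-1}=\Phi_x(I_{s-1})$, so we can choose $i_s\in I_{s-1}\cap J_s$. If $s<s'$, then $J_s\subset J_{s'-1}$ is disjoint from $I_{s'-1}$. In particular, the states $i_s$ are distinct. Apply Lemma~\ref{lem-interp} to the sequences $I_0,\dots,I_{\ell-1}$ and $J_1,\dots,J_\ell$. Every $t$ with $t_1\ge\dots\ge t_\ell$ is admissible, so $K:=\{i_1,\dots,i_\ell\}$ has the required property.
\end{proof}

\section{Finitely many boundaries suffice}\label{sec-cover}

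In this section, $k:=k(T)$. We first find a dense set of points near which a maximum principle holds with at most $k$ states. We then label these points in such a way that the maximum principle holds between any two points with the same label.

\subsection{Regular points}

\begin{proposition}\label{prop-regular}
Every nonempty open subset of $X$ contains a point $x$ with the following property. There exist an open neighborhood $O$ of $x$ in $X$ and pairwise disjoint nonempty sets $D_1,\dots,D_d\in\F_x^-\cap\F_x^+$, with $1\le d\le k$, such that:
\begin{enumerate}
\item\label{reg-1} every set consisting of one state from each $D_s$ is a boundary for $O$;
\item\label{reg-2} $I\cap D_s\in\F_x^-$ for all $I\in\F_x^-$ and all $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
To a nonempty open set $O\subset X$, associate the partition of $S$ in which $i$ and $j$ are in the same block when $z\mapsto z_i-z_j$ is constant on $O$. Shrinking $O$ can only merge blocks. Among the nonempty open subsets of the given set, choose $O$ with the fewest blocks. Then all nonempty open subsets of $O$ have the same partition.

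The map $z\mapsto(\F_z^-,\F_z^+)$ takes finitely many values, and a finite union of nowhere dense sets is nowhere dense. So, after shrinking $O$, we may assume that this map has a constant value $(\mathcal G^-,\mathcal G^+)$ on a dense subset $Z$ of $O$. Let $D_1,\dots,D_d$ be the blocks that belong to $\mathcal G^-\cap\mathcal G^+$. By Definition~\ref{def-classes}, $d\le k$.

For $z\in Z$, let $N_z$ be the set of $y\in O$ such that $y_i-y_j=z_i-z_j$ for some $i,j$ in different blocks. Each of these equations defines a closed subset of $O$. This subset has empty interior, since otherwise two blocks would merge on a nonempty open subset of $O$. Hence $Z\setminus N_z$ is dense in $O$.

For $y\in Z\setminus N_z$, the vector $y-z$ is constant on each block and takes different values on different blocks. So $\argmax(y-z)$ is a single block. By Lemma~\ref{lem-transport}, this block belongs to $\F_z^+\cap\F_y^-=\mathcal G^+\cap\mathcal G^-$. Therefore
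\begin{equation}\label{e-generic}
\argmax(y-z)\in\{D_1,\dots,D_d\}\qquad\text{for }z\in Z,\ y\in Z\setminus N_z .
\end{equation}
In particular $d\ge1$. If $K$ consists of one state from each $D_s$, then~\eqref{e-maxp} holds for the pairs in~\eqref{e-generic}. By continuity, first in $y$ and then in $z$, it holds on $O\times O$. This is~\eqref{reg-1}.

Now take any $x\in Z$, and fix $s$. The set of $y\in O$ for which the value of $y-x$ on $D_s$ exceeds its value on every other $D_{s'}$ is open, and it is nonempty by Corollary~\ref{cor-cube}. It therefore contains a point $y\in Z\setminus N_x$. By~\eqref{e-generic}, $\argmax(y-x)=D_s$. For $I\in\F_x^-$, Lemma~\ref{lem-transport} now gives $I\cap D_s\in\F_y^-=\F_x^-$. This is~\eqref{reg-2}.
\end{proof}

Call a point of $X$ \emph{regular} if some restriction $\pi_K$ maps one of its neighborhoods isometrically onto an open subset of $\R^K$.

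\begin{corollary}\label{cor-regular}
The regular points form a dense open subset of $X$.
\end{corollary}

\begin{proof}
Openness is clear. Let $x$ and $O$ be as in Proposition~\ref{prop-regular}, and let $K$ consist of one state from each $D_s$. Then $\pi_K$ is an isometry on $O$. By Corollary~\ref{cor-cube}, $\pi_K(O)$ contains an open cube centered at $x_K$. So $x$ is regular.
\end{proof}

\subsection{The covering theorem}

\begin{definition}
Let $K\subset S$ be nonempty and $V\subset S\setminus K$. The \emph{chart} $Z(K,V)$ is the set of $x\in X$ that satisfy the following two conditions:
\begin{enumerate}
\item[(C1)] there is $U\in\F_x^-$ such that $U\setminus K=V$ and $\Phi_x(U)=\emptyset$;
\item[(C2)] no nonempty member of $\F_x^-$ is contained in $V$.
\end{enumerate}
\end{definition}

Informally, \MIN\ can keep the state in $U$, \MAX\ cannot keep it outside $U$, and \MIN\ cannot keep it in $U$ while avoiding $K$.

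\begin{lemma}\label{lem-chart}
The set $K$ is a boundary for $Z(K,V)$.
\end{lemma}

\begin{proof}
Let $x,y\in Z(K,V)$ and $B:=\argmax(y-x)$. Let $U$ be given by (C1) at $x$. By Lemma~\ref{lem-transport}, $B$ is a nonempty member of $\F_x^+$. Since $\Phi_x(U)=\emptyset$, it meets $U$. By the same lemma, $B\cap U\in\F_y^-$. Condition (C2) at $y$ shows that $B\cap U$ is not contained in $V=U\setminus K$. Hence $B$ meets $K$.
\end{proof}

\begin{lemma}\label{lem-dense}
The union of the charts $Z(K,V)$ with $|K|=k$ is dense in $X$.
\end{lemma}

\begin{proof}
Let $x$, $O$ and $D_1,\dots,D_d$ be as in Proposition~\ref{prop-regular}. It suffices to place $x$ in one of these charts. For each $s$, choose a minimal nonempty member $U_s$ of $\F_x^-$ contained in $D_s$, and a state $i_s\in U_s$. As $d\le k$, there is a set $K\supset\{i_1,\dots,i_d\}$ with $|K|=k$. Put $U:=U_1\cup\dots\cup U_d\in\F_x^-$ and $V:=U\setminus K$.

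Suppose that $J:=\Phi_x(U)$ is nonempty. For small $\eps>0$, the subharmonic vector $x+\eps\unit_J$ lies below the superharmonic vector $x+\eps\unit-\eps\unit_U$. By Lemma~\ref{lem-basic}, some $z\in X$ lies between them. Then $z\in O$ if $\eps$ is small, and $z-x$ is equal to $\eps$ on $J$ and to $0$ on $U$. This is impossible, because $\{i_1,\dots,i_d\}\subset U$ is a boundary for $O$. So (C1) holds.

Suppose next that $I\in\F_x^-$ is nonempty and contained in $V$. It meets some $U_s$. By Proposition~\ref{prop-regular}\eqref{reg-2}, $I\cap D_s$ is a nonempty member of $\F_x^-$, and it is contained in $U\cap D_s=U_s$. By minimality, it equals $U_s$. Then $i_s\in I\subset V$, whereas $i_s\in K$. So (C2) holds.
\end{proof}

\begin{theorem}[Covering theorem]\label{th-cover}
Let $T:\R^n\to\R^n$ be a Shapley operator with a nonempty fixed point set $X$, and let $k=k(T)$. Then $X$ is the union of at most $\binom nk2^{n-k}$ closed sets $Y$, each of which has a boundary $K$ with $|K|=k$ and satisfies $\pi_K(Y)=\Fix(T')$ for some Shapley operator $T':\R^K\to\R^K$. If $T$ is payment-free, then the operators $T'$ can be taken payment-free.
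\end{theorem}

\begin{proof}
There are $\binom nk2^{n-k}$ pairs $(K,V)$ with $|K|=k$ and $V\subset S\setminus K$. By Lemma~\ref{lem-chart}, we may apply Lemma~\ref{lem-reduce} to each of the corresponding charts that is nonempty. The union of the resulting sets $Y$ is closed, and it is dense in $X$ by Lemma~\ref{lem-dense}. Hence it equals $X$. If $T$ is payment-free, then $\F_{\rho x}^\pm=\F_x^\pm$ for $\rho>0$. The charts are then invariant under positive scalings, and the last part of Lemma~\ref{lem-reduce} applies.
\end{proof}

\subsection{Dimension and measure}

Let $\Haus^k$ be the $k$-dimensional Hausdorff measure, defined by sums of $k$th powers of sup-norm diameters. On $\R^k$, it coincides with the Lebesgue outer measure. We shall use three classical facts about subsets of $\R^n$, see~\cite{HW41}: the topological dimension is monotone under inclusion, it is equal to $k$ for a $k$-dimensional cube, and it never exceeds the Hausdorff dimension.

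\begin{corollary}\label{cor-dim}
The topological and Hausdorff dimensions of $X$ are both equal to $k=k(T)$. Moreover, for all $z\in\R^n$ and $\rho>0$,
\begin{equation}\label{e-volume}
\Haus^k\big(X\cap(z+[0,\rho]^n)\big)\le\binom nk2^{n-k}\rho^k .
\end{equation}
\end{corollary}

\begin{proof}
The intersection of $z+[0,\rho]^n$ with each set $Y$ of Theorem~\ref{th-cover} is isometric to a subset of $[0,\rho]^k$. This gives~\eqref{e-volume}, so the Hausdorff dimension is at most $k$. By Corollary~\ref{cor-cube}, $X$ contains a $k$-dimensional cube, so the topological dimension is at least $k$.
\end{proof}

\section{The support bounds the dimension but does not determine it}\label{sec-support}

The \emph{support} of $P$ is the set of $(i,a,b,j)$ with $(P_i^{ab})_j>0$. For finite action spaces, it determines the families $\F_0^\pm$ of $F=T(0,P)$, and hence whether the game is ergodic~\cite[Section~5]{AGH15}. For the dimension, it gives two bounds.

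\begin{proposition}
Assume that the action spaces are finite. Let $\ell-1$ be the largest number of pairs in a chain of conjugate pairs of $F$ at $0$. Let $e$ be the largest number of final classes of a stochastic matrix obtained by selecting one pair of actions in each state. Then $\ell$ and $e$ depend only on the support of $P$, and $\ell\le\dim\W\le e$.
\end{proposition}

\begin{proof}
The first assertion follows from the result just quoted for $\ell$, and it is clear for $e$. By Lemma~\ref{lem-chain}(2), some Lipschitz image of $\W$ has nonempty interior in $\R^\ell$, which gives the lower bound.

For the upper bound, let $x\in\W$, $D\in\F_x^-$ and $i\in D$. There are $\eps>0$ and $a\in A_i$ such that $P_i^{ab}(x-\eps\unit_D)\le x_i-\eps$ for all $b\in B_i$. Since $[F(x)]_i=x_i$, some $b$ satisfies $P_i^{ab}x\ge x_i$, and then $P_i^{ab}\unit_D=1$. Making such a selection on each of $k(F)$ disjoint nonempty sets $D$ gives a matrix with at least $k(F)=\dim\W$ final classes.
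\end{proof}

\begin{example}
Let $n\ge3$, and choose $p_i\in\{1/4,1/2\}$ for $3\le i\le n$. Write
\[
\alpha_i(x):=p_ix_1+(1-p_i)x_2,\qquad \beta(x):=\tfrac12(x_1+x_2),
\]
and define $[F(x)]_i:=x_i$ for $i\le2$, and $[F(x)]_i:=(x_i\vee\alpha_i(x))\wedge\beta(x)$ for $i\ge3$. Each player needs at most two actions per state, and the support does not depend on the $p_i$. A vector $x$ is fixed if and only if
\[
\alpha_i(x)\wedge\beta(x)\le x_i\le\beta(x)\qquad\text{for all }i\ge3 .
\]
This interval is a point when $p_i=1/2$, and it has positive length when $p_i=1/4$ and $x_1>x_2$. Hence $\dim\W=2+|\{i\mid p_i=1/4\}|$. A single support is thus compatible with every dimension from $2$ to $n$.
\end{example}

\section{Extension to sup-norm nonexpansive maps}\label{sec-sup}

A finite covering exists without any monotonicity assumption. The proof below does not use Section~\ref{sec-cover}, and it gives a doubly exponential bound. It sorts points according to the coordinates on which their distances are attained. This device is familiar from the study of periodic orbits of nonexpansive maps, see~\cite[Chapter~4]{LN12}. The numbers $\binom nk2^{n-k}$ also occur there, in the bound of Lemmens and Scheutzow~\cite{LS05} on periods.

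\begin{theorem}\label{th-sup}
Let $G:\R^n\to\R^n$ be nonexpansive in the sup-norm. Suppose that $X=\Fix(G)$ is nonempty and has topological dimension $k$, and let $m:=\lceil\log_2n\rceil$. Then $X$ is the union of at most $2^{(m+1)3^n}$ closed sets, on each of which some restriction $\pi_K$ with $|K|\le k$ is an isometry. In particular, $X$ has Hausdorff dimension $k$.
\end{theorem}

\begin{proof}
For $v\ne0$, let $M(v):=\{(i,\sigma)\in S\times\{\pm1\}\mid\sigma v_i=\|v\|\}$. There are at most $3^n$ such signed sets, each with at most $n$ elements. We write $-M$ for the set obtained from $M$ by reversing all signs. If $M(v)$ meets $M(w)$, then $\|v+w\|=\|v\|+\|w\|$, and
\begin{equation}\label{e-add}
M(v+w)=M(v)\cap M(w).
\end{equation}
For $Z\subset X$ and $x\in Z$, put $\M_Z(x):=\{M(y-x)\mid y\in Z,\ y\ne x\}$ and $\M_Z:=\bigcup_{x\in Z}\M_Z(x)$. The family $\M_Z$ is stable under $M\mapsto-M$.

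Split $Z$ into the level sets of $x\mapsto\M_Z(x)$. This gives at most $2^{3^n}$ parts, and each part $Z'$ satisfies
\begin{equation}\label{e-split}
\M_{Z'}\subset\M_Z(x)\qquad\text{for all }x\in Z'.
\end{equation}
Let $M,M'\in\M_{Z'}$ and $x\in Z'$. Applying~\eqref{e-split} to $M$ and $-M'$, we find $y,z\in Z$ with $M=M(y-x)$ and $M'=M(x-z)$. By~\eqref{e-add}, $M\cap M'$ is either empty or a member of $\M_Z$.

Starting from $X$, perform $m+1$ rounds of splitting. Consider a final part $Z_{m+1}$, with ancestors $X\supset Z_1\supset\dots\supset Z_{m+1}$, and fix $x\in Z_{m+1}$. We may assume that this part has at least two points, since $K=\emptyset$ works otherwise. Let $\mathcal D$ be the family of nonempty intersections of one or more members of $\M_{Z_{m+1}}$. Each of them is an intersection of at most $n\le2^m$ members. Intersecting these two by two, $m$ times, and using~\eqref{e-split}, we get
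\[
\mathcal D\subset\M_{Z_1}\subset\M_X(x).
\]

The minimal members of $\mathcal D$ are pairwise disjoint and come in opposite pairs $\pm D_1,\dots,\pm D_d$. Hence no state occurs in both $D_s$ and $D_{s'}$ when $s\ne s'$. Let $K$ consist of one state occurring in each $D_s$. Every member of $\M_{Z_{m+1}}$ contains one of the sets $\pm D_s$. So $\pi_K$ is an isometry on $Z_{m+1}$, and on its closure.

It remains to prove that $d\le k$. Since $\pm D_s\in\M_X(x)$, there are $y^{s,\pm}\in X$ with $M(y^{s,\pm}-x)=\pm D_s$. For $t\in\R^d$, let $x(t)$ be obtained from $x$ by adding $\sigma t_s$ to the entry $i$, for every $s$ and $(i,\sigma)\in D_s$. For small $t$,
\[
\|x(t)-y^{s,\pm}\|=\|x-y^{s,\pm}\|\mp t_s .
\]
By a theorem of Bruck~\cite{Bru73}, a nonempty fixed point set of a nonexpansive self-map of a finite-dimensional normed space is the image of a nonexpansive retraction. Let $R$ be such a retraction onto $X$, and let $\gamma(t):=R(x(t))$. Then
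\[
\|\gamma(t)-y^{s,\pm}\|\le\|x-y^{s,\pm}\|\mp t_s .
\]
For $(i,\sigma)\in D_s$, these two inequalities force $\sigma([\gamma(t)]_i-x_i)=t_s$. Since $\gamma$ is nonexpansive, it embeds a $d$-dimensional cube isometrically in $X$. Thus $d\le k$. The covering shows that the Hausdorff dimension of $X$ is at most $k$, hence equal to $k$.
\end{proof}

\section{Examples}\label{sec-examples}

\subsection{A lower bound on the number of pieces}\label{sec-lower}

Let $2\le k\le n$, and let $p,q\ge1$ be integers with $p+q=n-k+2$. Denote by $\beta(x)$ the $p$th largest entry of $x$ and by $\alpha(x)$ its $q$th smallest entry, so that $\alpha(x)\le\beta(x)$. Define
\begin{equation}\label{e-clip}
[F(x)]_i:=(x_i\vee\alpha(x))\wedge\beta(x),\qquad i\in S .
\end{equation}
Order statistics are built from the coordinates by $\vee$ and $\wedge$. Writing~\eqref{e-clip} in conjunctive normal form shows that $F$ is the payment-free operator of a deterministic game with finite action spaces. Its fixed point set is
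\[
\W=\{x\in\R^n\mid |\argmax x|\ge p,\ |\argmin x|\ge q\}.
\]
For $p=1$ and $q=n-1$, this is a union of $n$ half-planes. It contains $0$ and all the vectors $\unit_{\{i\}}$, so its only boundary is $S$.

\begin{proposition}\label{prop-lower}
For the operator~\eqref{e-clip}, $\W$ has dimension $k$, and
\[
\Haus^k(\W\cap[0,1]^n)=\frac{n!}{p!\,q!\,k!}.
\]
If $|p-q|\le1$, then any covering of $\W$ by sets isometric to subsets of $(\R^k,\|\cdot\|)$ has at least $n^{-3}\binom nk2^{n-k}$ members.
\end{proposition}

\begin{proof}
The set $\W$ is the union of the cones
\[
C_{I,J}:=\{x\mid I\subset\argmin x,\ J\subset\argmax x\},
\]
where $I$ and $J$ are disjoint, $|I|=q$ and $|J|=p$. There are $n!/(p!\,q!\,(k-2)!)$ such cones. Keep one state of $I$, one state of $J$, and the $k-2$ remaining states. This maps $C_{I,J}\cap[0,1]^n$ isometrically onto the set of points of $[0,1]^k$ whose first entry is minimal and whose second entry is maximal. The latter set has volume $1/(k(k-1))$. Almost every point of $C_{I,J}$ satisfies $\argmin x=I$ and $\argmax x=J$, so distinct cones overlap in null sets. This proves the first two assertions.

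A subset of $\R^k$ of diameter at most $1$ has measure at most $1$. Hence a covering as in the statement has at least $n!/(p!\,q!\,k!)$ members. Put $h:=n-k\le n-2$. If $|p-q|\le1$, then $\binom{h+2}p\ge2^{h+2}/(h+3)$, and so
\[
\frac{n!}{p!\,q!\,k!}=\binom nk\frac{\binom{h+2}{p}}{(h+1)(h+2)}
\ge\binom nk\frac{2^{h+2}}{(n-1)n(n+1)}\ge\frac1{n^3}\binom nk2^{n-k}.\qedhere
\]
\end{proof}

For $k=\lfloor n/3\rfloor$, this lower bound is $3^{n-O(\log n)}$. So the base $3$ in the uniform bound $3^n$ cannot be lowered.

\subsection{Infinitely many regular components}\label{sec-wild}

Let $C\subset\R^3$ be a nonempty closed cone that is invariant under the addition of constants. For $\xi\in\R^3$, set
\[
\alpha(\xi):=\tfrac13(\xi_1+\xi_2+\xi_3),\qquad \beta(\xi):=\alpha(\xi)+\tfrac13\dist(\xi,C).
\]
Increasing one entry of $\xi$ by $h>0$ adds $h/3$ to $\alpha$ and changes the distance by at most $h$, so $\beta$ preserves the order. Therefore
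\[
F(\xi,z):=\big(\xi,\ (z\vee\alpha(\xi))\wedge\beta(\xi)\big)
\]
is a payment-free Shapley operator of $\R^4$, with $\W=\{(\xi,z)\mid\alpha(\xi)\le z\le\beta(\xi)\}$.

Take for $C$ the preimage of the cone over a Cantor set of directions in the plane $\R^3/\R\unit$. Then $\W$ is the closure of its interior, so its regular points are its interior points. They form one connected component above each component of $\R^3\setminus C$. Thus the set of regular points can have infinitely many components, although the covering of Theorem~\ref{th-cover} is always finite.

\section{Summary and discussion of the main results}

The following statement gathers our results in a form parallel to Theorem~\ref{th-markov}.

\begin{theorem}[Dimension of zero-sum games]\label{th-summary}
Let $T:\R^n\to\R^n$ be a Shapley operator with a nonempty fixed point set $X$. For instance, $X$ may be the set of realizable mean payoffs of a game with $n$ states and arbitrary action spaces. The following numbers are equal:
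\begin{enumerate}
\item\label{s-1} the topological dimension of $X$;
\item\label{s-2} the Hausdorff dimension of $X$;
\item\label{s-3} the largest number of pairwise disjoint nonempty members of $\F_x^-\cap\F_x^+$, over $x\in X$;
\item\label{s-4} the largest cardinality of a set $K$ such that $\pi_K(X)$ has positive Lebesgue measure in $\R^K$;
\item\label{s-5} one plus the largest number of pairs in a chain of conjugate pairs at a point of $X$;
\item\label{s-6} the least $d$ such that $X$ is a finite union of sets having boundaries of $d$ states.
\end{enumerate}
If $k$ is their common value, then $\binom nk2^{n-k}$ sets suffice in~\eqref{s-6}, and each can be taken to be a copy of the fixed point set of a Shapley operator of $\R^k$. Conversely, for all $2\le k\le n$, there is a deterministic game with finite action spaces whose set of realizable mean payoffs has dimension $k$ and requires at least $n^{-3}\binom nk2^{n-k}$ such sets.
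\end{theorem}

\begin{proof}
The numbers \eqref{s-1}, \eqref{s-2} and \eqref{s-3} coincide by Corollary~\ref{cor-dim}; call their value $k$. The number~\eqref{s-4} is at least $k$ by Corollary~\ref{cor-cube}, and at most $k$ because $\pi_K$ does not increase the Hausdorff dimension. By Lemma~\ref{lem-chain}, the number~\eqref{s-5} lies between \eqref{s-3} and~\eqref{s-4}. The number~\eqref{s-6} is at least~\eqref{s-2}, and at most $k$ by Theorem~\ref{th-cover}. The last assertions are Theorem~\ref{th-cover} and Proposition~\ref{prop-lower}.
\end{proof}

If two fixed points $x,y$ differ by a nonconstant vector, then Lemma~\ref{lem-transport} gives disjoint nonempty sets $\argmax(y-x)\in\F_x^+$ and $\argmax(x-y)\in\F_x^-$, and hence a conjugate pair at $x$. So $k=1$ exactly when the fixed point is unique up to a constant. This is the case treated by the ergodicity criterion of~\cite{AGH15} and the uniqueness criterion of~\cite{AGH20}. For larger $k$, Theorem~\ref{th-summary} shows that the effect of a second player is to replace the single boundary of~\cite{AG03} by a family of boundaries, whose size can be exponential in $n$ but is bounded independently of the actions.

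Several questions remain. We have determined the worst-case number of pieces only up to a polynomial factor, and we have not tried to optimize the bound of Theorem~\ref{th-sup}. We have not studied the complexity of computing the reduced operators of Theorem~\ref{th-cover} for finite games. Finally, our arguments rely on the faces of the hypercube. We do not know whether the topological and Hausdorff dimensions agree for fixed point sets of nonexpansive maps in every finite-dimensional normed space.

\end{document}
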